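\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dbl}{d_{\rm BL}}
\newcommand{\ut}{{\underline t}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The sharp rate of markovianisation]{The Sharp Rate of Markovianisation for Finite Entropy Diffusions on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast repeated markovianisation approaches a Markov mimic, for laws on $C([0,1];\T^d)$ whose entropy relative to stationary Brownian motion is at most $H$. After markovianising at $n$ equally spaced times, the bounded Lipschitz distance to the limiting mimic is at most $C(1+H)/\log n$. For $d\ge2$ and $H$ above a constant depending on $d$, we construct a law for which this distance is at least $c\min(1,H/\log n)$ for every choice of $n$ times. In that range, a small error $\varepsilon$ therefore costs $\exp(\Theta(H/\varepsilon))$ markovianisations in the worst case. For $d=1$ we prove the same lower bound when the times are chosen before the law.
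\end{abstract}

\maketitle

\noindent{\it Markov mimics; markovianisation; relative entropy; rate of convergence.}

\section{Introduction}

Let $X_0,\ldots,X_N$ be a random sequence and fix $0<s<N$. Keep the law of the sequence up to time $s$ and its law from time $s$ on, but make the two parts conditionally independent given $X_s$. This is called {\it markovianising} at $s$, and it leaves every one dimensional marginal unchanged. After $N-1$ such steps we have a Markov chain with the marginals of $X$, that is, a {\it Markov mimic}. In continuous time finitely many steps will usually not suffice. How many are needed to come within $\varepsilon$ of the mimic?

The question comes from the work of Athreya, Borkar and Gadhiwala \cite{ABG}. They obtain Markov mimics by minimising entropy relative to a Markov law. Their key step, \cite[Proposition 3.5]{ABG}, says that markovianising at a time where the Markov property fails strictly lowers the entropy. Versions of this argument appear in Borkar \cite{B91} and in Baradat and L\'eonard \cite{BL}. It gives no measure of the progress made in a given number of steps.

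Repeated markovianisation has also been used as a construction. Brunick and Shreve \cite{BS} concatenate along finer and finer partitions and extract a weak limit which mimics a given It\^o process. Boubel and Juillet \cite{BJ} apply the procedure to quantile processes on the line. Pitcho \cite{P} studies its limit points along a countable set of times. These results are qualitative, and we know of no earlier upper or lower bound on the rate under an entropy constraint.

We find the rate when the reference law is stationary Brownian motion on the torus $\T^d$ during $[0,1]$. Let $\PP$ have relative entropy at most $H$, let $\PP^S$ be its markovianisation at the times in a finite set $S$, and let $\hat\PP$ be the Markov mimic obtained by conditioning the drift on the current state. Theorems \ref{thm:lower} and \ref{thm:upper} show that, for $d\ge2$, $n\ge2$ and $H\ge H_0(d)$,
\[
c\min\Big(1,\frac H{\log n}\Big)\le\sup_{\PP}\inf_{|S|\le n}\dbl(\PP^S,\hat\PP)
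\le\inf_{|S|\le n}\sup_{\PP}\dbl(\PP^S,\hat\PP)\le C\min\Big(1,\frac H{\log n}\Big).
\]
Here $\dbl$ is the bounded Lipschitz distance on path space and $c,C$ depend only on $d$. So an entropy bound alone does make the procedure of \cite{ABG} converge at a uniform rate. But the rate is only logarithmic, even if the times are chosen with full knowledge of $\PP$, and even if one looks only at the pair $(X_0,X_1)$. For $d=1$ we obtain the same order for the $\inf\sup$.

In the example, two packets of particles pass through each other in a very short time. The process remembers which packet is which and its mimic does not. Focusing a packet to width $\ell$ costs entropy of order $\log(1/\ell)$ per unit mass. A second coordinate lets us schedule $2^k$ such crossings at different times at a cost of order $k$, and a set $S$ with far fewer than $2^k$ points misses most of them. A related loss of the Markov property at a zero of the density occurs in the Bessel example of \cite[Section 7.1]{BF}. A fixed cost per scale is familiar from self-similar mixing \cite{ACM}.

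For the upper bound we glue the past of one law to the future of the other through an observation of the present blurred at scale $\ell$. The error is a commutator of the kind used by DiPerna and Lions \cite{DL} and by Constantin, E and Titi \cite{CET}. We show that its main part is integrable in $d\ell/\ell$, although the drift is only square integrable and the density may vanish. The use of maximal functions to gain a logarithm goes back to Crippa and De Lellis \cite{CDL}, in the setting of Sobolev vector fields.

Section \ref{sec:mark} contains the definitions, the lower bound and the example that proves it. Section \ref{sec:upper} proves the upper bound and ends with remarks on its scope.

\section{Markovianisation}\label{sec:mark}

Let $\T^d=\R^d/\mathbb Z^d$ and give $\Omega=C([0,1];\T^d)$ the uniform metric. Let $X$ be the coordinate process and $\F_{s,t}=\sigma(X_u:s\le u\le t)$. Increments of $X$ are those of its continuous lift to $\R^d$. Let $\PP_0$ be the law of Brownian motion with uniform initial distribution. We write $D(\PP)$ for the entropy of $\PP$ relative to $\PP_0$, and set
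\[
\cQ_H=\{\PP:D(\PP)\le H\},\qquad
\dbl(\PP,\QQ)=\sup\Big\{\Big|\int F\,d(\PP-\QQ)\Big|:|F|\le1,\ \mathrm{Lip}(F)\le1\Big\}.
\]
Positive constants $c,C$ depend only on $d$ and may change from line to line.

\begin{definition}
Following \cite{ABG}, call $s$ a {\it Markov point} of $\PP$ if $\F_{0,s}$ and $\F_{s,1}$ are conditionally independent given $X_s$. Let $S=\{t_1<\cdots<t_n\}\subset(0,1)$, $t_0=0$ and $t_{n+1}=1$. The {\it markovianisation} $\PP^S$ is the unique law that agrees with $\PP$ on each $\F_{t_i,t_{i+1}}$ and has every $t_i$ as a Markov point. The {\it mesh} of $S$ is $\max_i(t_{i+1}-t_i)$. For $t\in[t_i,t_{i+1})$ we put $\ut=t_i$.
\end{definition}

Thus $\PP^S$ results from markovianising at $t_1,\ldots,t_n$ in turn. We use three known facts about a law $\PP$ with $D(\PP)<\infty$. The density of $X_t$ is denoted by $p_t$.

\begin{enumerate}
\item[(F1)] {\it Girsanov's formula} \cite{F,L}. Under $\PP$ we have $dX_t=b_t\,dt+dB_t$, with $b$ adapted and $B$ a Brownian motion, and
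\[
D(\PP)=\int p_0\log p_0+\frac12\,\E\int_0^1|b_t|^2dt .
\]
For a process of this form on any filtered space, the right side is an upper bound for the entropy of its law.

\item[(F2)] {\it The Markov mimic} \cite{CL,BS}. Fix a Borel version of $\bar b(t,x)=\E[b_t\mid X_t=x]$. There is exactly one law $\hat\PP$ under which $X_0$ has density $p_0$,
\[
dX_t=\bar b(t,X_t)\,dt+dB_t,\qquad\text{and}\qquad\int_0^1|\bar b(t,X_t)|^2dt<\infty\quad\text{a.s.}
\]
It is Markov, it has the marginals of $\PP$, and $D(\hat\PP)\le D(\PP)$. (For existence, embed $\T^d$ in $\R^{2d}$ and use \cite[Corollary 3.7]{BS} and Jensen's inequality. Uniqueness is \cite[Proposition 5.3.10]{KS}. Applied to the conditional laws given $\F_{0,s}$, it gives the Markov property.)

\item[(F3)] {\it Time reversal} \cite{F}. Since $\PP_0$ is reversible, $(X_{1-t})$ has the same entropy as $X$. Let $\tilde b_t$ be its drift at time $1-t$. For a.e.\ $t$, in the sense of distributions,
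\[
\nabla p_t=p_t\,\E[b_t+\tilde b_t\mid X_t=\cdot\,].
\]
(As on $\R^d$, one expands $\E[(\phi(X_{t+\epsilon})-\phi(X_t))(X_{t+\epsilon}-X_t)]$ to first order in $\epsilon$, once by It\^o's formula and once using the two drifts.)
\end{enumerate}

\begin{lemma}\label{lem:basic}
If $D(\PP)<\infty$, then $D(\PP^S)\le D(\PP)$. The drift of $\PP^S$ at time $t$ is $\F_{\ut,t}$-measurable, and $\PP^S$ has the same $p_t$ and $\bar b$ as $\PP$.
\end{lemma}

\begin{proof}
On $[t_i,t_{i+1}]$, under $\PP$ and in the filtration $(\F_{t_i,t})_t$, the process $X$ is a Brownian motion with drift $\E[b_t\mid\F_{t_i,t}]$. The same holds under $\PP^S$. It then also holds under $\PP^S$ in the filtration $(\F_{0,t})_t$, because $t_i$ is a Markov point. Now apply (F1), Jensen's inequality and the tower property.
\end{proof}

Theorem \ref{thm:upper} will show that $\PP^S\to\hat\PP$ as the mesh tends to zero. Our first result limits the speed of this convergence.

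\begin{theorem}\label{thm:lower}
There are $H_0\ge1$ and $c>0$, depending only on $d$, with the following properties.
\begin{enumerate}
\item[(a)] Let $d\ge2$, $H\ge H_0$ and $n\ge2$. There is $\PP\in\cQ_H$ such that, for every $S$ with $|S|\le n$,
\begin{equation}\label{eq:lower}
\dbl(\PP^S,\hat\PP)\ge c\min(1,H/\log n).
\end{equation}
\item[(b)] Let $d=1$, $H\ge H_0$ and $n\ge2$. For every $S$ with $|S|\le n$ there is $\PP\in\cQ_H$ satisfying \eqref{eq:lower}.
\item[(c)] Let $d\ge2$ and $\eta_n\downarrow0$. There is a single law $\PP$ with $D(\PP)<\infty$ such that
\[
\inf_{|S|\le n}\dbl(\PP^S,\hat\PP)\ge\frac{\eta_n}{\log n}\qquad\text{for infinitely many }n.
\]
\end{enumerate}
Each of these bounds is achieved by a test function of $(X_0,X_1)$.
\end{theorem}

\subsection{The example}

We identify $\T^d$ with $[-\frac12,\frac12)^d$ and write $X^1,\ldots,X^d$ for the coordinates of $X$.

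\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
{\it Step 1: a particle in a moving cube.} Let $\zeta$ have $d$ independent coordinates, each a stationary Brownian motion conditioned to stay in $(-1,1)$. Each coordinate has density $\cos^2(\pi x/2)$ and drift $-\frac\pi2\tan(\pi x/2)$, so the drift is square integrable. For $C^1$ functions $a:[0,1]\to\R^d$ and $r:[0,1]\to(0,\frac1{100}]$, consider the process
\[
a(t)+r(t)\,\zeta\Big(\int_0^tr(s)^{-2}ds\Big).
\]
It is a Brownian motion with drift, and it stays in the closed cube with centre $a(t)$ and half-width $r(t)$. By (F1), its law has entropy at most
\begin{equation}\label{eq:cube}
d\log\frac1{r(0)}+C\int_0^1\big(|a'|^2+|r'|^2+r^{-2}\big)\,dt .
\end{equation}

{\it Step 2: the law $\PP$.} Let $k=\lceil\log_2(4n)\rceil$ and $\lambda=16^{-k}$. For any finite binary word $w$ put
\[
\tau_w=\frac12+\sum_{i\ge1} w_i16^{-i},\qquad y_w=\sum_{i\ge1} w_i4^{-i}.
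\]
To $w\in\{0,1\}^k$ we attach two cubes, indexed by $\sigma=\pm1$, by setting
\[
\rho_w(t)=\big((t-\tau_w)^2+\lambda^2\big)^{1/4},\qquad r_w=\frac{\rho_w}{100},\qquad
a_{\sigma,w}(t)=\Big(\sigma\frac{t-\tau_w}{4\rho_w(t)},\,y_w,\,0,\ldots,0\Big).
\]
Since $\rho_w\le1$, all these cubes lie in
\[
A=\{|x_1|\le0.26,\ -0.01\le x_2\le0.35\}.
\]
We add a resting cube with centre $(\frac12,-\frac14,0,\ldots,0)$ and half-width $\frac1{100}$. It is at positive distance from $A$.

Given $\epsilon\in(0,1]$, let $\PP$ be the mixture of the laws from Step 1 in which each moving cube has weight $\epsilon2^{-k-1}$ and the resting cube has weight $1-\epsilon$. We have $|a_{\sigma,w}'|+|r_w'|\le1/\rho_w$ and $\int_0^1\rho_w^{-2}dt\le C\log(1/\lambda)$. By \eqref{eq:cube} and the convexity of entropy,
\[
D(\PP)\le C_0+C_1\epsilon k,
\]
where $C_0,C_1\ge1$ depend only on $d$. Take $H_0=2C_0$ and $\epsilon=\min(1,H/(2C_1k))$. Then $\PP\in\cQ_H$.

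Let $\chi:\T\to[-1,1]$ be odd and $20$-Lipschitz, equal to $1$ on $[0.05,0.3]$ and to $0$ on $[0.4,0.5]$. Our test function is
\[
F=\chi(X_0^1)\chi(X_1^1).
\]
Let $\mathcal K$ be the set of paths that lie in the union of the cubes at all times. By continuity of paths, every law with the marginals of $\PP$ is carried by $\mathcal K$. A path in $\mathcal K$ either stays in the resting cube or stays in $A$. In the first case $F=0$. In the second case, which has probability $\epsilon$, we have $F=\operatorname{sgn}(X_0^1)\operatorname{sgn}(X_1^1)$, because the moving cubes lie in $\{|x_1|\ge0.07\}$ at times $0$ and $1$.

{\it Step 3: a path uses at most one window.} For $w\in\{0,1\}^k$ define the window $I_w=[\tau_w-\lambda/4,\tau_w+\lambda/4]$. The windows are disjoint, since distinct $\tau_w$ are at least $14\lambda/15$ apart. A cube of $w$ meets $\{x_1=0\}$ only if $|t-\tau_w|\le\rho_w^2/25$. As $\rho_w^2\le|t-\tau_w|+\lambda$, this forces
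\begin{equation}\label{eq:touch}
|t-\tau_w|\le\lambda/24 .
\end{equation}
Let $V_w$ be the event that $X_t$ lies in a cube of $w$ for some $t\in I_w$. We claim that the sets $V_w\cap\mathcal K$ are disjoint.

Suppose that $w$ and $w'$ first differ at place $i$, and let $v$ be their common prefix of length $i-1$. Put
\[
J=[\tau_v-16^{-i},\ \tau_v+2\cdot16^{-i}],\qquad y^*=y_v+\tfrac23\,4^{-i}.
\]
Then $J\supset I_w\cup I_{w'}$, and $y^*$ lies between $y_w$ and $y_{w'}$. For an arbitrary $u\in\{0,1\}^k$, let $j$ be the first place at which $u$ differs from $v$, with $j=i$ if $u$ begins with $v$. Summing geometric series gives
\[
|y_u-y^*|\ge\tfrac13\,4^{-j},\qquad |t-\tau_u|\le3\cdot16^{-j}\quad(t\in J).
\]
Hence $r_u(t)\le4^{-j}/50$ on $J$, and no cube meets the hyperplane $\{x_2=y^*\}$ during $J$. A path in $V_w\cap V_{w'}\cap\mathcal K$ would stay in $A$ and visit both sides of this hyperplane during $J$. This is impossible, which proves the claim.

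If a path in $\mathcal K$ has $X_t^1=0$, then by \eqref{eq:touch} there is a word $w'$ with $t\in I_{w'}$ such that the path lies in $V_{w'}$. So on $V_w\cap\mathcal K$ the coordinate $X^1$ has no zero outside $I_w$.

{\it Step 4: the mean of $F$ under $\PP^S$.} Let $E_w$ be the event that $V_w$ occurs and $X^1$ has opposite signs at the two ends of $I_w$. By Step 3, the sets $E_w\cap\mathcal K$ are disjoint and $F=-1$ on each of them. A particle that follows either cube of $w$ lies in $E_w$, by \eqref{eq:touch}. Thus $\PP(E_w)\ge\epsilon2^{-k}$.

The event $E_w$ depends only on the path during $I_w$. So $\PP^S(E_w)=\PP(E_w)$ whenever $S\cap I_w=\emptyset$. Since $|S|\le n\le2^k/4$, this holds for at least three quarters of the words. Therefore
\begin{equation}\label{eq:PS}
\int F\,d\PP^S\le-\tfrac34\epsilon+\tfrac14\epsilon=-\tfrac12\epsilon .
\end{equation}

{\it Step 5: the mean of $F$ under $\hat\PP$.} Let $\iota$ be the reflection $x_1\mapsto-x_1$. The law $\PP$ is invariant under $\iota$, so we may take $\bar b(t,\iota x)=\iota\bar b(t,x)$. Let $T$ be the first zero of $X^1$, with $T=\infty$ if there is none. Let $X^*$ equal $X$ up to time $T$ and $\iota X$ afterwards. Under $\hat\PP$, the process $X^*$ satisfies the three conditions in (F2), with the Brownian motion reflected after $T$. So $X^*$ has law $\hat\PP$.

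On $\{T\le1\}$ we have $F(X^*)=-F(X)$, and $T$ is the same for $X$ and $X^*$. Hence $F$ integrates to zero over this event. On $\mathcal K\cap\{T=\infty\}$ we have $F\ge0$. It follows that $\int F\,d\hat\PP\ge0$.

Since $F$ is $40$-Lipschitz, \eqref{eq:PS} now gives $\dbl(\PP^S,\hat\PP)\ge\epsilon/80$. This is \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
For (b), take $\lambda=1/(2n)$. The $\lambda/4$-neighbourhood of $S$ has measure at most $\frac14$, so some $\tau\in[\frac13,\frac23]$ has a window that misses $S$. Keep only the first coordinate in the construction. Use the resting cube and a single pair of moving cubes, with crossing time $\tau$ and total weight $\epsilon$. Then $D(\PP)\le C+C\epsilon\log n$. There is only one window, so Step 4 gives $\int F\,d\PP^S=-\epsilon$. Step 5 is unchanged, and we choose $\epsilon$ as before.

For (c), use one family of moving cubes for each $l\ge1$, with word length $k_l\ge3$. In family $l$ replace $y_w$ by $4^{-l}(1+y_w)$ and $r_w$ by $4^{-l}r_w$. Give this family total weight $\epsilon_l=32^{-l}/k_l$, and give the remaining weight to the resting cube. By \eqref{eq:cube}, each law in family $l$ has entropy at most $C16^lk_l$. Hence $D(\PP)<\infty$.

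Family $l$ lies in the slab $\{0.99\le4^lx_2\le1.35\}$. The marginals do not charge the gaps around this slab, so a path that starts in it stays in it. Multiply $F$ by a $[0,1]$-valued, $C4^l$-Lipschitz function of $X_0^2$ that equals $1$ on slab $l$ and $0$ on the other slabs. Steps 3--5 then apply within slab $l$ and give
\[
\dbl(\PP^S,\hat\PP)\ge c\,4^{-l}\epsilon_l\ge\frac{c'\,128^{-l}}{\log n_l}
\qquad\text{whenever }|S|\le n_l:=2^{k_l-2},
\]
with $c'$ depending only on $d$. Choose $k_l$ increasing so fast that $\eta_{n_l}\le c'128^{-l}$.
\end{proof}

\begin{remark}
The mimic in \cite[Corollary 3.7]{ABG} is an entropy minimiser. Theorem \ref{thm:lower} also holds with $\hat\PP$ replaced by the law $\PP^\star$ of least entropy among all laws with the marginals of $\PP$. Indeed, $\PP^\star$ is unique by strict convexity, so it is $\iota$-invariant. The involution $X\mapsto X^*$ preserves $\PP_0$ and the marginals of any $\iota$-invariant law. It therefore preserves $\PP^\star$, which is all that Step 5 needs.
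\end{remark}

\section{Convergence under bounded relative entropy}\label{sec:upper}

We now show that the example has the worst possible order.

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $\PP\in\cQ_H$, and let $S$ have mesh at most $h\le\frac12$. Then
\[
\dbl(\PP^S,\hat\PP)\le\frac{C(1+H)}{\log(1/h)} .
\]
\end{theorem}

Throughout this section $\QQ=\PP^S$ and $\QQ'=\hat\PP$, with expectations $\E$ and $\E'$. By Lemma \ref{lem:basic} and (F2), both laws lie in $\cQ_H$ and have the same $p_t$ and $\bar b$. We write $b$ for the drift of $\QQ$ and $\tilde b$ for the backward drift of $\QQ'$. Since $\dbl\le2$, we may assume that $h$ is small.

{\it Noisy observations.} Let $\varphi$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|z|^2})$, so that $|\nabla\varphi|\le\varphi$. Let $Z,Z_0,Z_1,\ldots$ have density $\varphi$ and be independent of each other and of $X$. The density $\varphi_\ell$ of $\ell Z$ on $\T^d$ is smooth and positive, and $|\nabla\varphi_\ell|\le\varphi_\ell/\ell$. A superscript $\ell$ on a density denotes convolution with $\varphi_\ell$ in the space variable. Gradients are always taken in that variable.

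Set
\[
\delta=h^{1/64},\qquad L=3\delta^{-2}.
\]
Choose $0=s_0<\cdots<s_m=1$ in $S\cup\{0,1\}$ with gaps at most $2\delta$ and $m+1\le3/\delta$. We call the intervals $[s_j,s_{j+1}]$ {\it blocks}. Put $\xi_j=X_{s_j}+\delta Z_j$. Let $\Delta$ be the $L^1$ distance between the densities of $(\xi_0,\ldots,\xi_m)$ under $\QQ$ and under $\QQ'$. Then
\begin{equation}\label{eq:reduce}
\dbl(\QQ,\QQ')\le\Delta+C(1+H)\delta^{1/4}.
\end{equation}
To see this, extend a test function to step paths without changing its bound or its Lipschitz constant, and compare $X$ with the step path through the $\xi_j$. Under either law, the drift contributes at most $C\sqrt{H\delta}$ to the expected uniform distance. The Brownian part and the noise contribute at most $C\delta^{1/4}$, as one sees by summing fourth moments over the blocks.

For $t$ in the block $[s_j,s_{j+1}]$, split the observations into $\alpha=(\xi_0,\ldots,\xi_j)$ and $\beta=(\xi_{j+1},\ldots,\xi_m)$. We use the same letters for their values. The conditional density of $\alpha$ given the path is
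\[
\kappa(\alpha)=\prod_{i\le j}\varphi_\delta(\alpha_i-X_{s_i}).
\]
Let $f_t(\alpha,x)$ be the density of $(\alpha,X_t)$ under $\QQ$, and let $q_t(\alpha,x)$ be its density under $\PP_0$. Let $g_t(\beta,x)$ be the density of $(\beta,X_t)$ under $\QQ'$. We write $\|\cdot\|_1$ for the $L^1$ norm in $\alpha$ or in $\beta$, and put
\[
U_t=\E[\kappa\mid X_t]=\frac{f_t(\cdot,X_t)}{p_t(X_t)} .
\]

The function $q_t(\alpha,x)$ is the mean of $\prod_{i\le j}\varphi_\delta(\alpha_i-x-B_{t-s_i})$ for a Brownian motion $B$ started at $0$. So it is smooth, bounded above and away from zero, solves the heat equation in $(t,x)$, and satisfies
\begin{equation}\label{eq:q}
|\nabla q_t|\le Lq_t .
\end{equation}
The same holds for $q_t^\ell$. By It\^o's formula, within each block,
\begin{equation}\label{eq:FP}
\partial_tf_t^\ell=\tfrac12\nabla^2 f_t^\ell-\dv\Phi_t,\qquad
\Phi_t(\alpha,y)=\E[\kappa(\alpha)\,b_t\,\varphi_\ell(y-X_t)],
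\end{equation}
where $\nabla^2$ is the Laplacian. The function $f_t^\ell$ is smooth in space, absolutely continuous in time and bounded away from zero. This justifies the computations below.

Our first lemma bounds the Fisher informations
\[
I(t)=4\iint\big|\nabla\sqrt{f_t/q_t}\big|^2q_t\,d\alpha\,dx,\qquad
J(t)=4\int|\nabla\sqrt{p_t}|^2dx .
\]
It matters that the bound in (a) does not depend on the number of observations.

\begin{lemma}\label{lem:fisher}
We have
\[
{\rm(a)}\ \int_0^1(I(t)+J(t))\,dt\le16H,\qquad
{\rm(b)}\ \int_0^1\E\|U_\ut-U_t\|_1^2\,dt\le Ch(H+L^2).
\]
In {\rm(b)}, both $U_\ut$ and $U_t$ refer to the block containing $t$.
\end{lemma}

\begin{proof}
(a) Let $\mathcal E(t)=\iint f_t\log(f_t/q_t)$, which lies in $[0,H]$. Define $\mathcal E_\ell$ and $I_\ell$ like $\mathcal E$ and $I$, using $f^\ell$ and $q^\ell$. Put $e(t)=\E|b_t|^2$. The Cauchy--Schwarz inequality gives $\iint|\Phi_t|^2/f_t^\ell\le e(t)$. So \eqref{eq:FP} yields
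\[
\mathcal E_\ell'=-\tfrac12I_\ell+\iint\Phi_t\cdot\nabla\log\frac{f_t^\ell}{q_t^\ell}\le-\tfrac14I_\ell+e .
\]
For each $t$ we have $\mathcal E_\ell(t)\to\mathcal E(t)$ as $\ell\to0$, by the data processing inequality and lower semicontinuity. On passing to the next block at time $s_j$, both $f$ and $q$ are multiplied by $\varphi_\delta(\alpha_j-x)$, so $\mathcal E$ does not change. Also $\mathcal E(0)=\int p_0\log p_0$. Summing over the blocks and using (F1), we obtain
\begin{equation}\label{eq:Il}
\limsup_{\ell\to0}\int_0^1I_\ell\,dt\le4\mathcal E(0)+4\int_0^1e\,dt\le8H .
\end{equation}
Since $\sqrt{f_t^\ell/q_t^\ell}\to\sqrt{f_t/q_t}$ in $L^2$ and $q_t^\ell\to q_t$ uniformly, $I(t)\le\liminf I_\ell(t)$. By Fatou's lemma, $\int I\,dt\le8H$. The same argument without observations, so with $f=p$ and $q=1$, gives $\int J\,dt\le8H$.

(b) By \eqref{eq:FP} and \eqref{eq:q},
\[
\Big|\frac d{dt}\iint f_t^\ell\log f_t^\ell\Big|\le\iint\frac{|\nabla f_t^\ell|^2}{f_t^\ell}+e\le2I_\ell+2L^2+e .
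\]
The analogous bound holds for $p^\ell$. Let $\ell\to0$ and use \eqref{eq:Il}. Total variation is lower semicontinuous under pointwise convergence, so the variations of
\[
N(t)=\iint f_t\log f_t-\int p_t\log p_t=\E\int U_t\log U_t\,d\alpha
\]
over the blocks add up to at most $C(H+L^2)$.

For $t\in[s_j,s_{j+1})$, the time $\ut\ge s_j$ is a Markov point. Therefore
\begin{equation}\label{eq:markov}
\E[\kappa\mid\F_{\ut,1}]=U_\ut,
\end{equation}
and in particular $\E[U_\ut\mid X_t]=U_t$. Pinsker's inequality now gives
\[
\E\|U_\ut-U_t\|_1^2\le2\,\E\int U_\ut\log\frac{U_\ut}{U_t}\,d\alpha=2\big(N(\ut)-N(t)\big).
\]
Integrate over each interval $[t_i,t_{i+1})$, whose length is at most $h$, and sum.
\end{proof}

Let $Y=X_t+\ell Z$. The conditional densities of $\alpha$ under $\QQ$ and of $\beta$ under $\QQ'$, given $Y=y$, are
\[
u(\alpha,y)=\frac{f_t^\ell(\alpha,y)}{p_t^\ell(y)},\qquad v(\beta,y)=\frac{g_t^\ell(\beta,y)}{p_t^\ell(y)} .
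\]
We suppress their dependence on $t$ and $\ell$. Note that
\begin{equation}\label{eq:trivial}
\|\nabla u(\cdot,y)\|_1\le\frac{2\|\nabla f_t^\ell(\cdot,y)\|_1}{p_t^\ell(y)}\le\frac2\ell,
\end{equation}
and likewise for $v$. The next lemma improves on this at small scales, using one function $G_t$ for all $\ell$.

\begin{lemma}\label{lem:max}
There is $G_t(x)\ge0$ with $\int_0^1\!\int G_t^2p_t\,dx\,dt\le CH$ such that the following holds for a.e.\ $t$ and $p_t$-a.e.\ $x$. For all $\ell\le1/L$ and $z\in\R^d$, with $y=x+\ell z$,
\[
\Big\|u(\cdot,y)-\frac{f_t(\cdot,x)}{p_t(x)}\Big\|_1+\ell\,\|\nabla u(\cdot,y)\|_1
\le C(1+|z|)^{d+4}\min\big(1,\ell(G_t(x)+L)\big).
\]
\end{lemma}

\begin{proof}
Fix $t$ with $I(t)+J(t)<\infty$ and drop it from the notation. Regard all functions as periodic on $\R^d$. Let $\psi=\sqrt p$, and view $\Psi(x)=\sqrt{f(\cdot,x)}$ as an element of $L^2(d\alpha)$, whose norm we denote by $\|\cdot\|$. Then $\|\Psi\|=\psi$. By \eqref{eq:q},
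\[
\|\nabla\Psi\|\le\Theta+L\psi,\qquad\text{where }\Theta=\big\|\sqrt q\,\nabla\sqrt{f/q}\big\|\text{ satisfies }\int\Theta^2=I/4 .
\]
Let $\gamma=2d/(d+1)\in[1,2)$, and write $\langle\cdot\rangle_\rho$ for the average over the ball with centre $x$ and radius $\rho$. Define
\[
M(x)=\sup_{\rho>0}\big\langle(\Theta+|\nabla\psi|)^\gamma\big\rangle_\rho^{1/\gamma},\qquad G=\frac M\psi\ \text{ on }\{\psi>0\}.
\]
The Hardy--Littlewood theorem in $L^{2/\gamma}$ gives $\int G^2p\le C(I+J)$. With Lemma \ref{lem:fisher}(a), this proves the integral bound.

The Sobolev--Poincar\'e inequality states that
\[
\big\langle\|\Psi-\langle\Psi\rangle_\rho\|^2\big\rangle_\rho^{1/2}\le C\rho\,\big\langle\|\nabla\Psi\|^\gamma\big\rangle_\rho^{1/\gamma}.
\]
For $L^2(d\alpha)$-valued maps it follows from \cite[Lemmas 7.12 and 7.16]{GT} and Minkowski's inequality. Let $x$ be a Lebesgue point of $\Psi$ with $\psi(x)>0$. Summing over the radii $2^{-i}\rho$ gives
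\[
\big\langle\|\Psi-\Psi(x)\|^2\big\rangle_\rho^{1/2}\le C\rho\sup_{\rho'\le\rho}\big\langle\|\nabla\Psi\|^\gamma\big\rangle_{\rho'}^{1/\gamma}.
\]
The same inequality for $\psi$ shows that $\langle\psi^2\rangle_{\rho'}^{1/2}\le\psi(x)+C\rho'M(x)$. Hence
\[
\big\langle\|\Psi-\Psi(x)\|^2\big\rangle_\rho^{1/2}\le C\rho\,\big(M(x)+L\psi(x)+L\rho M(x)\big).
\]

Put $\eta=\ell(G(x)+L)$. The left side in the lemma is at most $4$ by \eqref{eq:trivial}, so we may assume $\eta\le1$. For $\rho=s\ell$ with $s\ge1$, the last bound is at most $Cs^2\eta\,\psi(x)$. Moreover,
\[
\|f(\cdot,x')-f(\cdot,x)\|_1\le2\psi(x)\|\Psi(x')-\Psi(x)\|+\|\Psi(x')-\Psi(x)\|^2 .
\]
So $\langle\|f-f(\cdot,x)\|_1\rangle_{s\ell}\le Cs^4\eta\,p(x)$. Since $\varphi(z')\le Ce^{-|z'|}$, it follows that
\[
\int\varphi(z')\,\|f(\cdot,y-\ell z')-f(\cdot,x)\|_1\,dz'
\le C\sum_{i\ge1}e^{-i}(i+|z|)^{d+4}\eta\,p(x)\le\eta_z\,p(x),
\]
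where $\eta_z=C(1+|z|)^{d+4}\eta$. As $\int\nabla\varphi=0$ and $|\nabla\varphi|\le\varphi$, we obtain
\[
\|f^\ell(\cdot,y)-f(\cdot,x)\|_1\le\eta_z\,p(x),\qquad \ell\,\|\nabla f^\ell(\cdot,y)\|_1\le\eta_z\,p(x).
\]
If $\eta_z\le\frac12$, then $p^\ell(y)\ge p(x)/2$, and the two terms in the lemma are at most $2\eta_z$ and $4\eta_z$. If $\eta_z>\frac12$, the bound $4$ suffices.
\end{proof}

The time reversal of $\QQ'$ is Markov and lies in $\cQ_H$. So both lemmas also apply to it, with $g,v,\tilde b$ in place of $f,u,b$. From now on $G_t$ denotes the sum of the two functions supplied by Lemma \ref{lem:max}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h^{1/4}\le\ell\le h^{1/8}$. Since $h$ is small, $\ell\le1/L$.

{\it Step 1: interpolating between the two laws.} For $t$ in a block define
\[
\Gamma_t(\alpha,\beta)=\int u(\alpha,y)\,v(\beta,y)\,p_t^\ell(y)\,dy .
\]
This is the density of the following random vector. Sample $Y$ from $p_t^\ell$. Given $Y$, sample paths $X$ and $X'$ independently from $\QQ$ and $\QQ'$, each conditioned on its blurred position at time $t$ being $Y$. Then observe $\alpha$ from $X$ and $\beta$ from $X'$. The expected distance between $X_t$ and $X_t'$ is at most $C\ell$.

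At $t=s_j$, the definitions from the two adjacent blocks differ only in whether $\xi_j$ is centred at $X_t$ or at $X_t'$. Since
\[
\|\varphi_\delta(\cdot-x)-\varphi_\delta(\cdot-x')\|_{L^1}\le|x-x'|/\delta,
\]
they differ by at most $C\ell/\delta$ in $L^1$. For the same reason, $\Gamma_0$ and $\Gamma_1$ are within $C\ell/\delta$ of the densities of $(\xi_0,\ldots,\xi_m)$ under $\QQ'$ and $\QQ$ respectively. Hence
\begin{equation}\label{eq:Delta}
\Delta\le C\ell L+\int_0^1\|\partial_t\Gamma_t\|_{L^1(d\alpha\,d\beta)}\,dt .
\end{equation}

{\it Step 2: the derivative.} Put $\mathsf b(y)=\E[b_t\mid Y=y]$ and $\tilde{\mathsf b}(y)=\E'[\tilde b_t\mid Y=y]$. The two laws have the same $\bar b$, so (F3) for $\QQ'$ gives
\begin{equation}\label{eq:dual}
\mathsf b+\tilde{\mathsf b}=\nabla\log p^\ell .
\end{equation}
Define the commutator
\[
R(\alpha,y)=\E\big[(\kappa(\alpha)-u(\alpha,Y))\,b_t\mid Y=y\big],
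\]
and define $\tilde R(\beta,y)$ in the same way from $\QQ'$, $\beta$ and $\tilde b$. Equation \eqref{eq:FP} and its time reversal read
\[
\partial_tf^\ell=\tfrac12\nabla^2 f^\ell-\dv(f^\ell\mathsf b+p^\ell R),\qquad
-\partial_tg^\ell=\tfrac12\nabla^2 g^\ell-\dv(g^\ell\tilde{\mathsf b}+p^\ell\tilde R).
\]
Also $-\partial_tp^\ell=\frac12\nabla^2p^\ell-\dv(p^\ell\tilde{\mathsf b})$. Substituting $g^\ell=vp^\ell$ and using \eqref{eq:dual}, we find
\[
-p^\ell\partial_tv=p^\ell\big(\tfrac12\nabla^2 v+\mathsf b\cdot\nabla v\big)-\dv(p^\ell\tilde R).
\]
Now differentiate $\Gamma_t=\int f^\ell v\,dy$ and integrate by parts. Everything cancels except the commutators:
\begin{equation}\label{eq:deriv}
\partial_t\Gamma_t=\int\big(R\cdot\nabla v-\tilde R\cdot\nabla u\big)\,p^\ell\,dy .
\end{equation}

{\it Step 3: the bound at one scale.} By Lemma \ref{lem:basic}, $b_t$ is $\F_{\ut,t}$-measurable. So \eqref{eq:markov} lets us replace $\kappa$ by $U_\ut$ in the definition of $R$. The first term of \eqref{eq:deriv} therefore has $L^1$ norm at most
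\[
\E\big[|b_t|\,\|U_\ut-U_t\|_1\,\|\nabla v(\cdot,Y)\|_1\big]
+\E\big[|b_t|\,\|U_t-u(\cdot,Y)\|_1\,\|\nabla v(\cdot,Y)\|_1\big].
\]
By \eqref{eq:trivial}, Lemma \ref{lem:fisher}(b) and the Cauchy--Schwarz inequality, the first expectation has time integral at most $C(1+H)L\sqrt h/\ell$.

In the second expectation apply Lemma \ref{lem:max} to both norms. The variable $Z$ is independent of the path and has all moments. So this expectation is at most
\[
\frac C\ell\,\E\big[|b_t|\min\big(1,\ell^2G_t(X_t)^2\big)\big]+C\ell L^2\,\E|b_t| .
\]
The second term of \eqref{eq:deriv} is bounded in the same way after reversing time.

Put $W_t(x)=\E[|b_t|\mid X_t=x]+\E'[|\tilde b_t|\mid X_t=x]$, so that $\int_0^1\!\int W_t^2p_t\,dx\,dt\le8H$. Then \eqref{eq:Delta} becomes
\begin{equation}\label{eq:onescale}
\Delta\le C(1+H)\Big(\ell L^2+\frac{L\sqrt h}\ell\Big)+C\,\Xi(\ell),
\end{equation}
where
\[
\Xi(\ell)=\int_0^1\!\!\int W_t\,\frac{\min(1,\ell^2G_t^2)}\ell\,p_t\,dx\,dt .
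\]
By the choice of $L$ and $\ell$, the first term in \eqref{eq:onescale} is at most $C(1+H)h^{1/16}$.

{\it Step 4: averaging over scales.} None of $\Delta$, $W$ and $G$ depends on $\ell$. For every number $G\ge0$ we have $\int_0^\infty\min(1,\ell^2G^2)\,\ell^{-2}d\ell=2G$. Consequently
\[
\int_0^\infty\Xi(\ell)\,\frac{d\ell}\ell=2\int_0^1\!\!\int W_tG_t\,p_t\,dx\,dt\le CH .
\]
The interval $[h^{1/4},h^{1/8}]$ has measure $\frac18\log(1/h)$ for $d\ell/\ell$. Averaging \eqref{eq:onescale} over it gives
\[
\Delta\le\frac{CH}{\log(1/h)}+C(1+H)h^{1/16}.
\]
Together with \eqref{eq:reduce}, this proves the theorem.
\end{proof}

\begin{corollary}
Let $n(H,\varepsilon)$ be the least $n$ such that every $\PP\in\cQ_H$ admits a set $S$ with $|S|\le n$ and $\dbl(\PP^S,\hat\PP)\le\varepsilon$. For $d\ge2$ there is $\varepsilon_0=\varepsilon_0(d)>0$ such that, for $H\ge H_0$ and $0<\varepsilon\le\varepsilon_0$,
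\[
\exp(cH/\varepsilon)\le n(H,\varepsilon)\le\exp(CH/\varepsilon).
\]
\end{corollary}

\begin{proof}
For the lower bound, take $\varepsilon_0$ smaller than the constant in \eqref{eq:lower} and apply Theorem \ref{thm:lower}(a). For the upper bound, apply Theorem \ref{thm:upper} with equally spaced times.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item {\it Dense Markov points.} If every point of $S$ is a Markov point of $\PP$, then $\PP^S=\PP$. So a law in $\cQ_H$ that is Markov at the points of a grid of mesh $h\le\frac12$ lies within $C(1+H)/\log(1/h)$ of a Markov law with the same marginals.

\item {\it Cases not covered.} Step 3 of the example uses the second coordinate to stop a path from crossing twice. We have not determined the rate for $d=1$ when $S$ may depend on $\PP$. Also, the drifts in the example are unbounded. We make no claim about the optimal rate on smaller classes, such as laws with bounded drift or with density in $L^{1+\epsilon}(\PP_0)$.
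\end{itemize}
\end{remark}

\end{document}
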